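# Long Requests, Short Memories: The Cost of Inalienable Human Approval

Claude

*Autonomous unpublished manuscript*

## Abstract

An inalienable human-in-the-loop (I-HITL) protocol assures a service that a human approved a request, even though an AI agent controls the human's computer. Breckenridge et al. determined which channels to a trusted device make this possible. Their protocols carry the entire request over those channels.

We ask how much the human must *remember* if an $n$-bit request is instead read once, on the agent's screen. With one use of the device and constant forgery probability, classical authentication codes need $\Theta(\log n)$ bits. We show that $\Theta(\log\log n)$ bits are necessary and sufficient against a computationally unbounded agent. Our protocol mixes public coin tosses from both sides into a noncommutative checksum over a field of size $O(\log n)$.

We also determine the full trade-off. With $c$ uses of a trusted keypad, $r$ replies through the agent and forgery probability $\varepsilon$, the optimal memory is, up to constants,

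$$\min\Big\{\frac nc,\ \ \log\Big(1+\frac n{c+r}\Big)+\log\log\Big(2+\frac nc\Big)+\log\frac1\varepsilon\Big\}.$$

## 1. Introduction

An approval gate protects little if the agent it restrains can operate it. Breckenridge, Vilardell, Wang, Zhang and Juels [1] formalize the missing guarantee as *approval-binding*. They prove that it requires a trusted entity with either an authentic channel from the human or a confidential channel to the human. They also prove that a more capable human does not relax this condition.

Their model is symbolic, so messages have no length. In their constructions the human either sends the whole request to the device or receives the whole request from it. Agents, however, produce long requests, and the obvious shortcuts fail.

**Example 1.** A device shows only the main fields of a tool call. The agent puts the harmful part in another field, or pads an argument until that part leaves the screen. Kodathala et al. [2] document attacks of both kinds.

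**Example 2.** A user reviews a long patch on a laptop, then compares a digest on the laptop with one on a hardware wallet. The agent displays one patch beside the digest of another.

As Example 2 shows, a short digest helps only if the human derives it from what they actually read. The human therefore has to carry some state through the reading. We determine how much.

**A doubly logarithmic protocol.** Polynomial hashing solves the problem with $O(\log n)$ bits of state. Interaction can make the authenticated string independent of $n$ [4, 5], but the sender in those protocols still begins with a logarithmic-size hash. To our knowledge, no unconditionally secure scheme with one short key or authenticated string uses less sender memory.

We reduce the memory to $O(\log\log n)$ bits. Our checksum is so small that many pairs of messages collide under *every* key. The agent cannot reach such a collision, because each party keeps inserting coins that the agent cannot predict.

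**A matching attack.** The usual lower-bound argument finds two inputs with the same effect on the human and swaps them. Our protocol defeats that argument. We give an attack that works on every protocol. The agent separates the two parties, conducts a different conversation with each, and reconnects them when the conversations happen to have had nearly the same effect on the human's memory.

### Contributions

- *Model:* We refine I-HITL to count the human's memory, uses of the device, and replies to the platform (Sections 3 and 4).
- *Lower bounds:* Each use of the device covers at most $2^{O(16^s)}$ request bits for a human with $s$ bits of memory, however much public interaction is allowed (Proposition 3).
- *Protocol:* One use of the device and $O(\log\log n+\log(1/\varepsilon))$ bits suffice in every topology of [1] that admits I-HITL (Proposition 4).
- *Characterization:* With a trusted keypad, our bounds match for all values of $n,c,r$ and $\varepsilon$ (Theorem 5).

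Section 6 discusses related work and Section 7 concludes. Logarithms are base 2 unless written $\ln$.

## 2. Substitution Attacks

In a substitution attack, the agent shows the human one request and gives the device another. Three failed defenses motivate our design.

**Spot checks.** The human compares $c$ positions with the trusted display. A change at one random position escapes with probability at least $1-c/n$.

**A small checksum.** The human evaluates $\sum_i m_i\alpha^i$ at a secret $\alpha\in\mathbb F_q$, with $q\ll n$. Since $\alpha^{i+q-1}=\alpha^i$, exchanging two unequal bits at distance $q-1$ goes unnoticed under every key.

**A salted checksum.** Both parties insert a fresh coin after each bit. The agent relays the coins faithfully, so they cancel in the difference of the checksums. The same exchange works.

The last attack succeeds because the discrepancy stays predictable until the agent can cancel it. Suppose instead that the checksums $U,V$ are products in a noncommutative group. A relayed symbol $g$ then turns the discrepancy $U^{-1}V$ into $g^{-1}U^{-1}Vg$, so even faithful relaying scrambles it. Our protocol uses this effect.

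## 3. Threat Model

As in [1], there are four parties: a human $\mathcal H$, an agent-controlled platform $\mathcal P$, a trusted entity $\mathcal T$ and a service $\mathcal S$. The *direct channels* between $\mathcal H$ and $\mathcal T$ have labels $\ell_{\mathcal{HT}}$ and $\ell_{\mathcal{TH}}$. The adversary can read an $\mathsf{auth}$ channel but cannot write to it. It can inject on a $\mathsf{conf}$ channel but cannot read it. It can do neither on a $\mathsf{sec}$ channel, and it can drop or delay messages on all three. We merge insecure channels with the route through $\mathcal P$.

The condition of [1] on the human's side is

$$\ell_{\mathcal{HT}}\in\{\mathsf{auth},\mathsf{sec}\}\quad\text{or}\quad \ell_{\mathcal{TH}}\in\{\mathsf{conf},\mathsf{sec}\}.$$

We call the first alternative a *keypad* and the second a *private display*. We assume that $\mathcal T$ has enrolled with $\mathcal S$ and signs exactly the requests it accepts. Only the link between $\mathcal H$ and $\mathcal T$ remains to be secured.

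Unlike the stateless human of [1], our human has private coins and some private memory. The adversary is computationally unbounded and may run either party ahead of the other.

### 3.1. Non-goals and limitations

The decision to approve remains an external bit, as in [1]. We count the memory used by the protocol, not the memory needed to understand the request. Scratch paper counts as memory. We consider one session, in which one reading defines what is approved.

Our improvement is asymptotic. The protocol asks for a small matrix multiplication per bit, and we do not propose it for unaided people. When $\varepsilon\le 1/n$, our bounds show that polynomial hashing is already optimal up to a constant factor for one use of the device.

## 4. I-HITL with Bounded Memory

**Definition 1 (Streaming approval protocol).** A protocol for requests in $\{0,1\}^n$ consists of randomized programs for $\mathcal H$ and $\mathcal T$ over finite alphabets. It lasts a fixed number of *ticks*. In each tick $\mathcal T$ moves and then $\mathcal H$ moves.

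- In a move, a party consumes what has been delivered to it. It sends a public symbol, possibly blank, through $\mathcal P$. It may also send a message on its direct channel.
- $\mathcal T$ has an input $m\in\{0,1\}^n$ and unlimited memory. After the last tick it makes a final move and accepts or rejects.
- At each of $n$ fixed *reading ticks*, $\mathcal P$ also shows $\mathcal H$ one request bit. In the last tick $\mathcal H$ receives an external bit. If that bit is 1, then $\mathcal H$ *approves* the string shown.
- Between ticks, $\mathcal H$ is in one of $2^s$ states. Its moves may depend on the tick number.

A *touch* is a direct message in either direction, of any length. A *reply* is a nonblank public symbol from $\mathcal H$. In an *honest run*, $\mathcal P$ shows $m$, everything is delivered at once, and the external bit is 1. An *$(s,c,r)$-protocol* has at most $c$ touches and $r$ replies in every honest run.

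Any assistance that an honest platform might compute can be moved into $\mathcal T$. Allowing long touches and a free tick number strengthens our lower bounds. Our one-touch protocols use neither allowance.

**Definition 2 (Security).**

- *Completeness.* The protocol has completeness error $\delta$ if, for every $m$, an honest run accepts with probability at least $1-\delta$.
- *Approval-binding.* The adversary chooses $m$, the bits shown, the public symbols delivered, the external bit and the interleaving of moves. It acts on the direct channels as their labels permit. It *forges* if $\mathcal T$ accepts $m$ although $\mathcal H$ has not approved $m$. The protocol is *$\varepsilon$-binding* if no adversary forges with probability above $\varepsilon$.

## 5. Characterizing the Human's Memory

### 5.1. Necessary memory

**Proposition 3 (Necessary memory).** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Consider an $(s,c,r)$-protocol with $c\ge1$ and completeness error $\delta$. Even if both direct channels are secure, some adversary forges with probability at least*

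*(i) $1-\delta-\gamma$, if $n/c\ge 2^{C\cdot16^s}$;*

*(ii) $1-\delta-\gamma$, if $n/(c+r)\ge C\cdot4^s$;*

*(iii) $(1-\delta-\gamma)/(C\cdot 4^s)$, if $n/c\ge C(s+1)$.*

The proof is in Appendices A.1–A.3. Part (i) has to overcome two obstacles.

First, separated conversations may keep having different effects on the human for a very long time. An entropy argument over many time scales finds a scale at which they get many fresh chances to agree.

Second, the public symbols may already determine the rest of the request. Resampling the future of the conversation would then leave the request unchanged. The adversary therefore resamples the past as well, preserving only the statistics that the reconnection needs.

### 5.2. Sufficient memory

Write

$$\Phi=\min\Big\{\frac nc,\ \log\Big(1+\frac n{c+r}\Big)+\log\log\Big(2+\frac nc\Big)+\log\frac1\varepsilon\Big\}.$$

**Proposition 4 (Sufficient memory).** *For $n\ge2$ and $0<\varepsilon\le1/3$, there are perfectly complete, $\varepsilon$-binding protocols as follows.*

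*(i) With a keypad or a private display, there is a protocol with $s=O(\log\log n+\log(1/\varepsilon))$ and one touch of $O(s)$ bits. The human does not use the tick number. Binding persists if the two parties are given requests of different lengths, each at most $n$.*

*(ii) With a keypad, for all $1\le c\le n$ and $r\ge0$, there is an $(s,c,r)$-protocol with $s=O(\Phi)$.*

Figure 1 gives the constructions. Divide the request into at most $c$ blocks of length at most $\lambda=\lceil n/c\rceil$. Choose a *coin period* $B\ge1$; part (i) uses $c=B=1$. Put

$$\eta=\varepsilon/3,\qquad L=\big\lceil\log\big(2(\lambda+1)^2/\eta^2\big)\big\rceil,\qquad D=LB,$$

and let $q$ be the least power of two with $q\ge 8D/\eta^2$.

A *letter* is a triple $(x,y,z)\in\{0,1\}^3$. Identify the eight letters with distinct nonzero elements $\sigma\in\mathbb F_q$, and define

$$g_\sigma(X)=\begin{pmatrix}1&\sigma X\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sigma X&1\end{pmatrix}\in \mathrm{SL}_2(\mathbb F_q[X]).$$

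For a word $u=u_1\cdots u_k$, let $G_u=g_{u_1}\cdots g_{u_k}$.

> **Stream$(\alpha)$, for one block.** $\mathcal H$ sets $U=\mathrm{Id}$. For each position $i$ in the block:
>
> 1. If $B\mid i$, then $\mathcal T$ sends a fresh coin $z$ through $\mathcal P$.
> 2. $\mathcal H$ reads a bit $x$. If $B\mid i$, it replies with a fresh coin $y$. It fixes its letter $\sigma=(x,y,z)$ and sets $U\leftarrow Ug_\sigma(\alpha)$.
> 3. In its next move, before drawing further randomness, $\mathcal T$ fixes its letter from its own request bit, the received $y$, and its own $z$.
>
> When $B\nmid i$, both parties use $y=z=0$. Call the resulting words $u$ for $\mathcal H$ and $v$ for $\mathcal T$.
>
> **Approve by keypad.** For each block $k$:
>
> 1. $\mathcal H$ draws a fresh secret $\alpha\in\mathbb F_q$, and the parties run Stream$(\alpha)$.
> 2. $\mathcal T$ sends an end marker and a fresh nonce $\nu\in\mathbb F_q$ through $\mathcal P$.
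> 3. $\mathcal H$ types the tag $(k,\nu,\alpha,U)$. For the last block, it does so only on external bit 1.
>
> $\mathcal T$ accepts if it receives, for every block, a tag with that block's number and nonce and with $U=G_v(\alpha)$.
>
> **Approve by private display (one block).**
>
> 1. $\mathcal T$ draws $\alpha,\beta_0\in\mathbb F_q$ and $\beta\in\mathbb F_q^4$ and displays them.
> 2. The parties run Stream$(\alpha)$, and $\mathcal T$ sends an end marker.
> 3. On external bit 1, $\mathcal H$ replies with $\beta_0+\langle\beta,U\rangle$, viewing $U$ as a vector.
>
> $\mathcal T$ accepts if it receives $\beta_0+\langle\beta,G_v(\alpha)\rangle$.

**Figure 1.** Approval procedures for Proposition 4. All random choices are uniform. A party halts on missing or malformed input.

The proof is in Appendix A.4. Its main step shows that, whatever the current discrepancy, fewer than $2/\eta$ pairs of short continuations ending in different letters can repair it for many keys. The party that is behind has yet to toss $L$ coins of its continuation, so the agent can hit these pairs only by luck.

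Together, the two propositions give the characterization.

**Theorem 5.** *Suppose the topology has a keypad. Let $n\ge2$, $1\le c\le n$, $r\ge0$, $0<\varepsilon\le1/3$ and $0\le\delta\le1/3$. The least $s$ for which there is an $\varepsilon$-binding $(s,c,r)$-protocol with completeness error $\delta$ satisfies*

$$s+1=\Theta(\Phi),$$

*with absolute implied constants.*

Table 1 lists some special cases. For one keypad touch, unrestricted replies and constant $\varepsilon$, the proofs give

$$\tfrac14\log\log n-O(1)\ \le\ s\ \le\ 4\log\log n+O(1).$$

| Touches | Replies | Optimal memory |
|---|---|---|
| $\Theta(n)$ | any number | $O(1)$ |
| between $1$ and $n^{0.99}$ | at most $n^{0.99}$ | $\Theta(\log n)$ |
| between $1$ and $n^{0.99}$ | unrestricted | $\Theta(\log\log n)$ |

**Table 1.** Theorem 5 for constant forgery probability.

## 6. Related Work

**Human approval through untrusted platforms:** Basin et al. [7] characterize topologies for secure human–server communication, and [1] does so for approval. Neither treatment measures memory or message length. Naor and Pinkas [8] authenticate displayed content using secret transparencies. Berta and Vajda [9] prove limitations for computationally weak users of malicious terminals. We instead give tight bounds in terms of the user's state.

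**Short keys and authenticated strings:** Wegman and Carter [3] authenticate long messages with logarithmic-size keys. Gemmell and Naor [4] introduced interaction to remove the dependence on $n$. Vaudenay [10] studies short authenticated strings under computational assumptions. The closest work is that of Naor, Segev and Smith [5], who show that $2\log(1/\varepsilon)+O(1)$ manually authenticated bits are optimal and achieve this in $\log^*n$ rounds. Their tags are shorter than ours, but Proposition 3(ii) shows that so little interaction forces $\Omega(\log n)$ memory. Fresh challenges in both directions also appear in the bitwise authentication of Renner and Wolf [11].

**Streaming authentication:** Dodis, Quach and Wichs [12] authenticate with small memory against an adversary whose storage is also bounded. Franklin et al. [13] authenticate streams over noisy channels using shared randomness. Our adversary is unbounded, and any key the human retains counts toward $s$.

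**Matrix fingerprints:** Hashing by products in $\mathrm{SL}_2$ is due to Zémor and to Tillich and Zémor [6]. Lohrey et al. [14] study randomized streaming fingerprints for linear groups. Without interaction, they obtain the tight bound $\Theta(\log n)$ for those that are not virtually nilpotent. Lemma 9 below is classical (compare Nagao [15]), and the counting step in Lemma 10 is a Johnson-type bound. The new element is their combination with coins from both parties, which lets a field of logarithmic size protect the whole stream.

**Lower-bound methods:** Grouping inputs by their approximate effect on an automaton goes back to Rabin [16] and to Dwork and Stockmeyer [17]. Proposition 3(ii) adapts that argument, and part (iii) adapts the familiar key-guessing attack. Impersonating a party once the transcript reveals little about its secret is used by Maurer [18] and by Naor and Rothblum [19]. Proposition 3(i) combines these ideas with a standard telescoping of entropies. The added step is to rejoin the honest run after changing the request.

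## 7. Conclusion

The human's capabilities do not affect which channels I-HITL needs, but they strongly affect how often those channels must be used. For constant error, one touch covers $2^{2^{\Theta(s)}}$ request bits.

**Takeaway for deployers.** A user with constant protocol memory needs $\Omega(n)$ touches against an unbounded agent. No system of hints, challenges or spot checks improves on passing the request through the device piece by piece by more than a constant factor.

**Takeaway for protocol designers.** The display protocol is also an ordinary one-time shared-key authentication scheme. For constant error, its sender is an automaton with only polylogarithmically many states.

**Open problems.** The leading constant of $\log\log n$ lies between $1/4$ and $4$, and we do not determine it. Our attacks need not be efficient, so we also leave open whether computational assumptions permit less memory.

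## Appendix A. Additional Lemmas and Proofs

### A.1. Quiet intervals

In A.1–A.3, put $\eta=1/\lceil21/\gamma\rceil$. The adversary draws $m$ uniformly and sets the external bit to 1. *Distance* means total variation distance. Entropy $\mathsf{Ent}$ and mutual information $I$ are measured in nats.

*Time $i$* is the end of the $i$-th reading tick, and time 0 is the start of the run. The configuration of $\mathcal T$ at a given time includes anything $\mathcal H$ has just sent it.

**Removing touches.** Suppose $n\ge wc/\eta$. There are then $c/\eta$ disjoint time intervals of length $w$. In one of them, an honest run has a touch with probability at most $\eta$. Fix this *quiet interval*, and renumber times and request positions so that it runs from time 0 to time $w$.

Modify the protocol as follows. A party about to touch inside the interval instead enters an absorbing state $\dagger$, in which it emits only blanks. The human now has $K=2^s+1$ states. A run *succeeds* if $\mathcal T$ accepts and neither party has entered $\dagger$. Thus

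$$\Pr[\text{an honest run succeeds}]\ge1-\delta-\eta. \tag{1}$$

Under any adversary, a successful run is also an accepting run of the original protocol with the same coins. It therefore suffices to produce successful runs in which $\mathcal H$ is shown a string other than $m$. From now on we use the modified protocol. Our adversaries relay faithfully outside the interval and leave the direct channels alone.

**Transcripts.** Let $\theta$ be the human's state at time 0. The *transcript* $\tau_i$ consists of the entire request and all public symbols up to time $i$.

For any transcript $\tau$, define a $K\times K$ stochastic matrix $\kappa(\tau)$. Row $h$ is the law of the human's state when it starts from $h$ at time 0, receives the inputs listed in $\tau$, and is conditioned on producing the outputs listed in $\tau$. If those outputs are impossible, the row is the point mass at $\dagger$.

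**Lemma 6 (Separation).** *Suppose $\mathcal P$ relays until time 0 and then manipulates public symbols and shown bits arbitrarily. Within the interval, condition on $\theta$ and the view of $\mathcal P$. Then the two parties' states are independent. The human's state has law $\kappa(\tau)_\theta$, where $\tau$ is its own transcript. The law of the configuration of $\mathcal T$ depends only on $\theta$ and its own transcript.*

*Proof.* Given $(\theta,\tau_0)$, three objects are independent: the future coins of $\mathcal H$, the configuration and future coins of $\mathcal T$, and the future coins of $\mathcal P$. There are no touches in the interval. A given view therefore occurs exactly when each of the three parties, fed its listed inputs, produces its listed outputs. This is one condition on each object, so conditioning preserves independence and gives the stated laws. ∎

**Cells.** The *cell* of a distribution $p$ on $k$ points is the vector $(\lfloor kp_i/\eta\rfloor)_i$. Distributions in the same cell are within distance $\eta$. The number of cells is at most $\binom{k+k/\eta}{k}\le2^{2k/\eta}$.

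The cell of a stochastic matrix is the list of the cells of its rows. For $K\times K$ matrices there are at most

$$N=2^{2K^2/\eta}$$

cells. Write $\chi_i$ for the cell of $\kappa(\tau_i)$.

### A.2. Proof of Proposition 3(i)

Set

$$R=8N/\eta,\qquad J=\lceil2\ln(NK)/\eta^2\rceil,\qquad d_j=(5N/\eta)(2R)^j,\qquad w=3d_J.$$

Then $\log w=O_\gamma(K^4)$. For large $C$, the hypothesis of part (i) supplies a quiet interval of length $w$.

**Lemma 7 (A good time scale).** *There are a time $a$ and a spacing $d\ge d_0$ such that the times $b_k=a+(R+k)d$, for $0\le k\le R$, lie in the interval and, in an honest run,*

$$I(\theta;\tau_{b_R}\mid\tau_a)+\frac1R\sum_{k=1}^R I(\chi_{b_k};\tau_{b_{k-1}}\mid\tau_a)\le\eta^2. \tag{2}$$

*Proof.* Put $A=d_J$. Choose $j\in\{0,\dots,J-1\}$ and $a\in\{A,\dots,2A-1\}$ uniformly and independently, and let $d=d_j$. Then $b_R=a+d_{j+1}<3A$. We bound the expectation of each term in (2).

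The increments $I(\theta;\tau_i\mid\tau_{i-1})$ sum to at most $\ln K$. Given $j$, each index $i$ lies in $(a,b_R]$ with probability at most $d_{j+1}/A$. Since $\sum_{j<J}d_{j+1}\le2A$, the first term has expectation at most $(2\ln K)/J$.

For $b=b_k$ with $k\ge1$, we have $b-d_{j+1}\le a\le b-d_j=b_{k-1}$. Hence

$$I(\chi_b;\tau_{b_{k-1}}\mid\tau_a)\le \mathsf{Ent}(\chi_b\mid\tau_{b-d_{j+1}})-\mathsf{Ent}(\chi_b\mid\tau_{b-d_j}).$$

For fixed $b\in[A,3A)$, the right sides are nonnegative, and their sum over $j$ telescopes to at most $\ln N$. Given $j$ and $k$, each of these $2A$ values of $b$ has probability at most $1/A$. So the second term has expectation at most $(2\ln N)/J$.

The total is at most $\eta^2$, so some choice of $(j,a)$ satisfies (2). ∎

Fix such $a$ and $d$, and put $e=b_R$. Define the *profile* $Z(\tau_a)$ to consist of:

- the cell $\chi_a$;
- the cell of the honest law of $\theta$ given $\tau_a$;
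- for each $1\le k\le R$, the cell of the honest law of $\chi_{b_k}$ given $\tau_a$.

The number of profiles is at most $N\cdot2^{2K/\eta}\cdot2^{2RN/\eta}\le2^{4RN/\eta}$.

**The attack.**

1. Relay until time $a$, obtaining $\tau_a$.
2. Draw $\tau'_a$ from the honest law conditioned on having the same profile as $\tau_a$. This transcript includes a request $m'$.
3. Extend $\tau_a$ by talking to $\mathcal T$. Separately, extend $\tau'_a$ by talking to $\mathcal H$ and showing it the bits of $m'$. In each conversation, draw the absent party's next symbol from the honest law given that conversation's transcript. Send a blank if that law is undefined.
4. At the first $b\in\{b_1,\dots,b_R\}$ with $\chi_b=\chi'_b$, resume relaying and show the remaining bits of $m$. If there is no such $b$, give up.

Let $\mathsf{Meet}$ be the event that such a $b$ exists and that $m,m'$ differ somewhere in positions $(a,b_0]$. A successful run in which $\mathsf{Meet}$ holds is a forgery.

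We first analyze an *ideal experiment*. Perform an honest run, obtaining $\theta$ and $\tau$. Draw $\tau'_a$ as in step 2, and extend it using fresh randomness according to the honest law of transcripts. Given their common profile, $\tau$ and $\tau'$ are independent and identically distributed.

**Lemma 8.** *In the ideal experiment, $\Pr[\mathsf{Meet}]\ge1-14\eta$.*

*Proof.* Let $Y,Y'$ be the bits of $m,m'$ in $(a,b_0]$. The string $Y$ is uniform on $2^{Rd}$ values, and $d\ge5N/\eta$. Therefore

$$\Pr[Y=Y']=\sum_{z,y}\Pr[Y=y,Z=z]\,\Pr[Y=y\mid Z=z]\le2^{4RN/\eta}\,2^{-Rd}\le\eta.$$

Let $p_k$ and $\bar p_k$ be the laws of $\chi_{b_k}$ given $\tau_{b_{k-1}}$ and given $\tau_a$, respectively. Define $p'_k$ and $\bar p'_k$ likewise from $\tau'$. By (2), Pinsker's inequality and Jensen's inequality, the distance between $p_k$ and $\bar p_k$ is at most $\eta$ on average over $k$ and the run. The same holds for the primed laws. The profiles agree, so $\bar p_k$ and $\bar p'_k$ are within $\eta$. Thus $p_k$ and $p'_k$ have average distance at most $3\eta$.

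Call $k$ *good* if $p_k$ and $p'_k$ are within distance $1/2$. The expected fraction of other indices is at most $6\eta$. So, except with probability $12\eta$, at least $R/2$ indices are good.

Goodness of $k$ is determined by the two transcripts at time $b_{k-1}$. Given these transcripts, their continuations are independent. For good $k$, Cauchy–Schwarz shows that $\chi_{b_k}=\chi'_{b_k}$ with conditional probability

$$\sum_x p_k(x)p'_k(x)\ge\frac1N\Big(\sum_x\min\{p_k(x),p'_k(x)\}\Big)^2\ge\frac1{4N}.$$

The probability that $R/2$ good indices occur and all fail is therefore at most $(1-1/(4N))^{4N/\eta}\le\eta$. The three error terms add to $14\eta$. ∎

**From the ideal experiment to the attack.** Let $S(\theta,\tau_b)$ be the probability that an honest run succeeds given these values. Set it to zero if they are impossible. Define

$$f(\theta,\tau_e,\tau'_e)=\mathbf 1_{\mathsf{Meet}}\cdot S(\theta,\tau_b)\in[0,1],$$

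where $b$ is the first meeting time.

In the ideal experiment, $\tau'$ depends on the honest run only through $\tau_a$. The event $\mathsf{Meet}\cap\{b=b_k\}$ is determined by $\tau_{b_k}$ and $\tau'_{b_k}$. Hence the expectation of $f$ is the probability that $\mathsf{Meet}$ holds and the honest run succeeds. By (1) and Lemma 8,

$$\mathbb E_{\rm ideal}f\ge1-\delta-15\eta. \tag{3}$$

Now form a *hybrid* by making two changes to the attack.

- At time $a$, redraw the human's state from $\kappa(\tau'_a)_\theta$. By Lemma 6 its previous conditional law was $\kappa(\tau_a)_\theta$. Since $\chi_a=\chi'_a$, this changes the forgery probability by at most $\eta$. The argument of Lemma 6 still applies afterward, and gives the human the conditional law $\kappa(\tau'_i)_\theta$ at each time $i$ of step 3.
- At time $b$, redraw the state from $\kappa(\tau_b)_\theta$. Since $\chi_b=\chi'_b$, this costs at most another $\eta$.

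If $(\theta,\tau_b)$ is possible in an honest run, then after the second change the two parties have exactly their honest joint law given these values. Therefore

$$\Pr[\text{the attack forges}]\ge\mathbb E_{\rm hybrid}f-2\eta. \tag{4}$$

It remains to compare the laws of $(\theta,\tau_e,\tau'_e)$. For this purpose, let step 3 of the hybrid continue until time $e$ without reconnecting. This changes neither transcript up to time $b$, and so does not change $f$. The triple $(\theta,\tau_a,\tau'_a)$ has the same law in both experiments.

There are two ways to draw a party's next symbol. Its *informed* law is the one given $\theta$ and its own transcript, as determined by Lemma 6. Its *blind* law is the one used in step 3, which ignores $\theta$. Let $\mu^{\mathcal{HT}},\mu^{\mathcal H},\mu^{\mathcal T},\mu^\varnothing$ be the laws of a continuation from time $a$ to time $e$ in which exactly the indicated parties are informed. Given $(\theta,\tau_a,\tau'_a)$, the two continuations have law

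$$\text{ideal: }\ \mu^{\mathcal{HT}}(\tau_a)\times\mu^\varnothing(\tau'_a),\qquad\quad \text{hybrid: }\ \mu^{\mathcal T}(\tau_a)\times\mu^{\mathcal H}(\tau'_a).$$

Let $\mu$ be any of the four laws, and average over an honest pair $(\theta,\tau_a)$. In the chain rule for relative entropy, an informed symbol contributes zero. A blind symbol contributes its mutual information with $\theta$ given the preceding transcript. By (2),

$$\mathbb E\,\mathrm{KL}(\mu^{\mathcal{HT}}\,\|\,\mu)\le I(\theta;\tau_e\mid\tau_a)\le\eta^2.$$

By Pinsker's inequality, the first factors above have expected distance at most $\eta$. By the triangle inequality, $\mu^{\mathcal H}$ and $\mu^\varnothing$ have expected distance at most $2\eta$ at an honest pair.

The pair $(\theta,\tau'_a)$ is within distance $\eta$ of an honest pair. Indeed, $\tau'_a$ has the honest marginal. Given $\tau'_a$, the law of $\theta$ is an average of honest posteriors with the same profile, each within $\eta$ of the honest posterior at $\tau'_a$. So the second factors have expected distance at most $3\eta$.

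The two laws are thus within distance $4\eta$. By (3) and (4), the attack forges with probability at least $1-\delta-21\eta\ge1-\delta-\gamma$. ∎

### A.3. Proofs of Proposition 3(ii) and (iii)

In both proofs, $x\in\{0,1\}^w$ is the part of $m$ in the quiet interval.

*Proof of (ii).* Take $w=\lceil\log(N/\eta)\rceil=O_\gamma(4^s)$. Apply A.1 with replies also counted as touches, so that $\mathcal H$ is silent in the interval. The hypothesis permits this for large $C$.

The adversary first runs $\mathcal T$ through the interval on blanks. It thereby learns the sequence $\rho$ of symbols and bits that $\mathcal H$ would receive. It then feeds $\mathcal H$ a sequence $\rho'$ that has different request bits and whose transition matrix lies in the same cell. Finally it resumes relaying.

Such a $\rho'$ fails to exist only if all sequences in the cell of $\rho$ carry the bits $x$. At most $N$ strings $x$ arise in this way, so this has probability at most $N2^{-w}\le\eta$. Otherwise, given $\theta$ and the run of $\mathcal T$, the substitution changes the law of the human's state by at most $\eta$. By (1), the attack forges with probability at least $1-\delta-3\eta$. ∎

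*Proof of (iii).* Take $w=\lceil\log(K^2/\eta)\rceil=O_\gamma(s+1)$. Call $(\theta,x,h)$ *reachable* if some strategy that shows $x$ in the interval takes $\mathcal H$ from $\theta$ to $h$ with probability at least $\eta/K$.

Let $h$ be the human's state at time $w$ in an honest run. Given $\theta$ and $m$, the honest $\mathcal T$ is one strategy showing $x$. Summing over $h$, the run's triple is unreachable with probability at most $\eta$.

For each pair $(\theta,h)$, at most one string is its *only* reachable string. The probability that $x$ is such a string for some pair is at most $K^22^{-w}\le\eta$. Hence, with probability at least $1-\delta-3\eta$, the honest run succeeds and some $x'\ne x$ makes $(\theta,x',h)$ reachable.

The adversary guesses $\theta$ uniformly. It runs a private copy of $\mathcal H$ from that state against $\mathcal T$ through the interval, reaching a state $h$. It picks $x'$ as above, tries to drive the real $\mathcal H$ to $h$ while showing $x'$, and resumes relaying.

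The guess is right with probability $1/K$. Conditioned on this, the simulated run is honest. The real human then reaches $h$ with probability at least $\eta/K$, using independent coins, and the rest of the run proceeds as an honest one would. The forgery probability is at least $(1-\delta-3\eta)\eta/K^2$. ∎

### A.4. Proof of Proposition 4

We return to the parameters of Section 5.2, where $\eta=\varepsilon/3$.

**Lemma 9.** *The eight matrices $g_\sigma$ freely generate a free subgroup of $\mathrm{SL}_2(\mathbb F_q[X])$.*

*Proof.* Expand a nonempty reduced word into upper and lower triangular factors, two per letter. Factors of the same type are adjacent only where letters $\sigma,\sigma'$ with opposite exponents meet. There $\sigma\ne\sigma'$, so the two factors merge into one with nonzero off-diagonal entry $\pm(\sigma-\sigma')X$. Each factor takes part in at most one merge.

The result is a product of $k\ge1$ matrices $\mathrm{Id}+a_iXE_i$, where $a_i\ne0$ and the $E_i$ alternate between the matrix units $E_{12}$ and $E_{21}$. Its coefficient of $X^k$ is $a_1\cdots a_kE_1\cdots E_k\ne0$. So the product is not the identity. ∎

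Call two words $u,v$ *close* if $G_u(\alpha)=G_v(\alpha)$ for more than $\eta q$ values of $\alpha$. Call the pair *reduced* if the words are distinct and do not end in the same letter; one may be empty. Deleting a common suffix preserves closeness. Thus distinct close words have prefixes that form a reduced close pair.

For the words $u,v$ of one block, let $\mathsf{Bad}(a,b)$ be the event that the prefixes $u_{\le a}$ and $v_{\le b}$ both get fixed and form a reduced close pair.

**Lemma 10 (No steering).** *Put $a'=\max\{a-D,0\}$ and $b'=\max\{b-D,0\}$. Under any adversary, condition on the history up to the first moment at which $u'=u_{\le a'}$ and $v'=v_{\le b'}$ are both fixed. Then $\mathsf{Bad}(a,b)$ has probability at most $2^{1-L}/\eta$. If $u'=v'$, its probability is zero.*

*Proof.* Write $u_{\le a}=u'u''$ and $v_{\le b}=v'v''$, and put $\Delta=G_{u'}^{-1}G_{v'}$. The conditioning fixes $\Delta$. If $\mathsf{Bad}(a,b)$ occurs, then $(u'',v'')$ is reduced and

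$$G_{u''}(\alpha)\,G_{v''}(\alpha)^{-1}=\Delta(\alpha)\quad\text{for more than }\eta q\text{ values of }\alpha. \tag{5}$$

For a reduced pair, $u''(v'')^{-1}$ is a nonempty reduced group word that determines both $u''$ and $v''$. By Lemma 9, distinct reduced pairs give distinct polynomial matrices on the left of (5), and none gives the identity. These matrices have degree at most $4D$. Any two of them therefore agree at no more than $4D\le\eta^2q/2$ points, and the same bound holds for agreement with the identity. In particular, (5) is impossible when $u'=v'$.

Suppose that $k=\lceil2/\eta\rceil$ reduced pairs satisfied (5). The union of their agreement sets would have size greater than

$$k\eta q-\binom k2\frac{\eta^2q}2\ \ge\ \frac{k\eta q}2\ \ge\ q,$$

which is impossible. So the history determines a list of fewer than $2/\eta$ candidates for $(u'',v'')$.

If $u'\ne v'$, then $(a',b')\ne(0,0)$. At the conditioning moment, one party has just completed a nonempty prefix. Its continuation has exactly $D=LB$ letters, which contain $L$ of its own coins, none yet tossed. Each candidate prescribes all these coins and so occurs with probability at most $2^{-L}$. A union bound finishes the proof. ∎

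*Proof of Proposition 4.* In an honest run $u=v$ in every block, so completeness is perfect.

**Close words are rare.** Let $F_k$ be the event that block $k$ is the first in which the parties fix different letters at the same position. These events are disjoint. Let $\mathsf{Close}$ be the event that some $F_k$ holds and the words of that block are completed and close.

The two completed words have equal length. So $\mathsf{Close}$ implies, for some $k$ and $j\le\lambda$, that $F_k$ holds and $\mathsf{Bad}(j,j)$ occurs in block $k$. By Lemma 10, the prefixes of length $\max\{j-D,0\}$ must then already differ. The event that they differ while all earlier blocks agree is contained in $F_k$, and it is determined at the lemma's conditioning moment. Therefore

$$\Pr[\mathsf{Close}]\le\sum_k\lambda\,\frac{2^{1-L}}\eta\,\Pr[F_k]\le\eta.$$

In part (i) there is one block, and the lengths may differ. There, let $F_1$ be the event that the completed words are distinct. A union bound over all $(a,b)$ again gives $\Pr[\mathsf{Close}]\le(\lambda+1)^22^{1-L}/\eta\le\eta$.

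**Approval by keypad.** Acceptance requires all tags, including the last, so $\mathcal H$ has approved the string shown. A forgery therefore implies some $F_k$.

Call a tag *early* if it is typed before $\mathcal T$ draws that block's nonce. The human types at most one tag per block. The first early tag contains the right nonce with probability at most $1/q$. So runs with an early tag contribute at most $1/q$ to the forgery probability.

Consider the moment just before a tag $k$ that is not early is typed. Both parties have completed blocks $1,\dots,k$. It is thus determined whether $F_k$ holds and whether the words of block $k$ are close. Nothing sent so far depends on that block's $\alpha$, which is still uniform. If the words are not close, the tag passes with probability at most $\eta$. Summing over the disjoint events $F_k$ and adding $\Pr[\mathsf{Close}]$ bounds the forgery probability by $2\eta+1/q\le\varepsilon$.

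**Approval by private display.** The key affects the adversary's view only through the human's final reply $t$, and only if the human received the genuine key. That reply is masked by $\beta_0$. Hence the view, the two words, and the value $t'$ delivered to $\mathcal T$ are jointly independent of $(\alpha,\beta)$.

If no reply under the genuine key has been made when $t'$ is delivered, then $\beta_0$ is uniform and $\mathcal T$ accepts with probability $1/q$. Otherwise $\mathcal H$ has approved the string shown, and a forgery requires $u\ne v$ and

$$t'-t=\langle\beta,\,G_v(\alpha)-G_u(\alpha)\rangle.$$

If the words are not close, the matrix difference vanishes with probability at most $\eta$. When it does not vanish, the equation holds with probability $1/q$. The total is again at most $2\eta+1/q\le\varepsilon$.

**Resources.** With a keypad, $\mathcal H$ retains $\alpha$ and an element of $\mathrm{SL}_2(\mathbb F_q)$, so $s\le4\log q+O(1)$. With a display it retains five more field elements. In both cases the arithmetic needs $O(\log q)$ bits of workspace, and

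$$\log q=O\big(\log B+\log\log(2+\lambda)+\log(1/\varepsilon)\big).$$

For $c=B=1$, the human applies the same rule to every bit until the end marker arrives. This proves part (i).

For part (ii), take $B=\min\{\lceil n/r\rceil,\lambda+1\}$, with $n/0=\infty$. There are at most $r$ replies, and none if $B=\lambda+1$. Also $B\le2+2n/(c+r)$, so the memory is within a constant factor of the second entry in $\Phi$.

For the first entry, $\mathcal H$ simply stores each block and types it with its number, releasing the last block only on external bit 1. The device accepts if all blocks match. This protocol is perfectly binding and uses $O(n/c)$ bits and no replies. ∎

### A.5. Proof of Theorem 5

Proposition 4(ii) gives the upper bound. For the lower bound, apply Proposition 3 with $\gamma=1/4$, so that $1-\delta-\gamma\ge5/12>\varepsilon$.

Parts (i) and (ii) force $n/c<2^{C\cdot16^s}$ and $n/(c+r)<C\cdot4^s$. Part (iii) forces either $n/c<C(s+1)$ or $\varepsilon\ge5/(12C\cdot4^s)$. Thus each of

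$$\log\log\Big(2+\frac nc\Big),\qquad \log\Big(1+\frac n{c+r}\Big),\qquad \min\Big\{\frac nc,\ \log\frac1\varepsilon\Big\}$$

is $O(s+1)$. Their sum is at least $\Phi$. ∎
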